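\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\fR}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\title{Talagrand's Inequality for Transductive Learning under Weighted Sampling Without Replacement and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

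\begin{abstract}
The analysis of transductive learning by Transductive Local Complexity (TLC) rests on a concentration inequality for the supremum of the gap between test and training losses. That inequality assumes a uniformly random split. We prove it for training sets drawn one point at a time, without replacement, with arbitrary positive weights and under an arbitrary matroid constraint. Our inequality controls both tails around the true expectation, allows signed classes, has absolute constants, and comes in a Bernstein and a Bennett form. These sampling schemes are in general neither exchangeable nor negatively correlated. We show that the variance factor of the uniform case is insufficient for them, and that adding its predictable counterpart is enough. Localization then gives an excess risk bound consisting of one fixed point and a confidence term, with no logarithmic loss. There are two applications: (1) the spectral rate of transductive kernel regression holds for weighted and constrained splits, and (2) the minimum spanning tree of any graph with i.i.d. continuous edge lengths satisfies Talagrand's convex distance inequality with an absolute constant.
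\end{abstract}

\section{Introduction}

In transductive learning, a fixed sample of $n$ points is split into $m$ labeled training points and $u$ test points whose labels are to be predicted. Fast rates are obtained by localization, as in the inductive theory~\cite{BBM}. This requires an analogue of Talagrand's inequality~\cite{Tal} for the test-train process $g(\cH)$, the largest gap between test and training loss over a class $\cH$.

For the uniform split, inequalities of this kind were first given in~\cite{TBK}. Let $k=\min\{u,m\}$, and suppose that the functions in $\cH$ are bounded and have second moments at most $r$. Yang~\cite[Theorem 4.1]{Yang} proved that, with probability at least $1-e^{-x}-\delta$,
\begin{equation}\label{eq:old}
g(\cH)-\E g(\cH)\lesssim \sqrt{\frac{(r+\fR_k^+(\cH^2))Lx}{k}}+\frac{Lx}{k},
\qquad L=\log_2\frac{4k}{\delta},
\end{equation}
where $\fR_k^+(\cH^2)$ is the complexity of the squared class. The factor $L$ was removed in~\cite{Yang26}. Polaczyk~\cite{Pol} had earlier obtained Bernstein and Bennett bounds without such a factor for the upper tail of suprema under uniform sampling.

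These proofs depend on the invariance of the split under permutations of the points. Training sets often lack this invariance, because some points are more likely to be labeled than others, or because labels are subject to quotas. We therefore ask: does (\ref{eq:old}) have a counterpart when the points are drawn with unequal weights and under constraints?

Existing results do not answer this question. For weighted sampling without replacement, Ben-Hamou, Peres and Salez~\cite{BPS} treat a single sum. They compare it with sampling with replacement when weights and values are similarly ordered, and otherwise bound its tails through the range of the values. Adamczak and Polaczyk~\cite{AP} prove the convex distance inequality for conditional Poisson sampling, which is a different, negatively dependent scheme. In the schemes considered here, two points can be positively correlated~\cite{Alex,LPS}. Risk bounds for learning from survey samples appear in~\cite{CBP,HW}, where the aim is not concentration of a supremum around its own mean.

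Our main result, Theorem~\ref{thm:main}, holds for all weights and all matroid constraints. For $m\le u$ it gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:new}
|g(\cH)-\E g(\cH)|\le 8\sqrt{\frac{(2r+\fR_X(\cH^2)+\fR_\Lambda(\cH^2))x}{m}}+\frac{10H_0x}{m}.
\end{equation}
Here $r$ and $H_0$ bound the importance-weighted second moments and values. The term $\fR_X(\cH^2)$ is the complexity appearing in (\ref{eq:old}), and $\fR_\Lambda(\cH^2)$ is its predictable counterpart. For the uniform split, Theorem~\ref{thm:main} implies Theorem 4.1 of both~\cite{Yang} and~\cite{Yang26}. For general weights, the term $\fR_\Lambda(\cH^2)$ cannot be omitted (Proposition~\ref{prop:example}).

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $R+i=R\cup\{i\}$, $R-i=R\setminus\{i\}$ and $w(B)=\sum_{i\in B}w_i$. Functions on $[n]$ are identified with vectors and multiplied coordinatewise. For a positive random variable $G$, $\Ent(G)=\E G\log G-\E G\log\E G$. We write $\E[G;A]$ for $\E[G\one_A]$. The rank function of a matroid is $\rk$, and $\cl(A)=\{j:\rk(A+j)=\rk(A)\}$ is the closure of $A$.

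\section{Problem Setup of Transductive Learning}\label{sec:setup}

The full sample $(\mathbf x_i,y_i)_{i\in[n]}$ is fixed. So are weights $w_1,\dots,w_n>0$ and a matroid of rank $m$ on $[n]$. We assume that every point belongs to some basis and that no point belongs to all bases, since other points play no part in the randomness. The training set $S$ is generated as follows.

\begin{quote}
\textbf{Weighted sampling without replacement.} Start with $S=\emptyset$. Repeat $m$ times: draw $j\notin\cl(S)$ with probability proportional to $w_j$, and add it to $S$.
\end{quote}

The other $u=n-m$ points form the test set. In the \emph{unconstrained} case every $m$-set is a basis, and the scheme is classical successive sampling. If the weights are also equal, it is the uniform split. Other matroids express upper quotas on disjoint or nested groups, linear independence of the selected features, or absence of cycles among selected edges.

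Put $X_i=\one\{i\in S\}$, $\pi_i=\E X_i\in(0,1)$ and $\rho_i=m/(n\pi_i)$. For $h:[n]\to\mathbb R$, the test loss, the importance-weighted training loss and their common expectation are
\[
\cL_u(h)=\frac1u\sum_{i\notin S}h(i),\quad
\cL_m(h)=\frac1u\sum_{i\in S}\frac{1-\pi_i}{\pi_i}h(i),\quad
\cL_n(h)=\frac1u\sum_{i=1}^n(1-\pi_i)h(i).
\]
We also set $T_n(h)=n^{-1}\sum_i\rho_ih(i)^2$. For the uniform split $\rho_i=1$, and the three losses are the ordinary averages over the test set, the training set and the full sample.

\section{Summary of Main Results}

\subsection{Basic Definitions}
All classes are nonempty and fixed before sampling. The test-train process and the transductive complexity of a bounded class $\cH$ are $g(\cH)=\sup_{h\in\cH}G(h)$ and $\fR(\cH)=\E g(\cH)$, where
\begin{equation}\label{eq:G}
G(h)=\cL_u(h)-\cL_m(h)=\frac{n}{um}\sum_{i=1}^n(\pi_i-X_i)\rho_ih(i).
\end{equation}

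We use the standard representation of weighted sampling by clocks. Let $\omega_1,\dots,\omega_n$ be independent exponential variables with rates $w_1,\dots,w_n$. Put $A_t=\{i:\omega_i\le t\}$ and $A_{t-}=\{i:\omega_i<t\}$. By lack of memory, we may take
\begin{equation}\label{eq:clock}
S=\{j:j\notin\cl(A_{\omega_j-})\}.
\end{equation}

\begin{definition}[Exposure]
The exposure of the point $j$ is $\Lambda_j=w_j\inf\{t:j\in\cl(A_t)\}$. Given $\omega$, let $\Xi_1,\dots,\Xi_n$ be independent Poisson variables with means $\Lambda_1,\dots,\Lambda_n$.
\end{definition}

Thus $\Lambda_j$ is the weight of $j$ multiplied by the time during which $j$ can be drawn, and $\Xi$ plays the role of a sample with replacement. We have $\E\Lambda=\E\Xi=\pi$; see (\ref{eq:Lambda}).

\begin{definition}[Variance factors]
For $Y\in\{X,\Lambda,\Xi\}$, let
\[
V_Y(\cH)=\E\sup_{h\in\cH}\frac1m\sum_iY_i\rho_i^2h(i)^2,\qquad
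\fR_Y(\cH^2)=\E\sup_{h\in\cH}\frac1m\sum_i(Y_i-\pi_i)\rho_i^2h(i)^2,
\]
and put $V(\cH)=V_X(\cH)+V_\Lambda(\cH)$.
\end{definition}

For a single function, $V_Y(\{h\})=T_n(h)$. If $\sup_{\cH}T_n\le r$, then
\begin{equation}\label{eq:Vsplit}
V_Y(\cH)\le r+\fR_Y(\cH^2).
\end{equation}

\begin{definition}[Sub-root function, \cite{BBM}]
A function $\psi:(0,\infty)\to(0,\infty)$ is sub-root if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. It has a unique fixed point $r^*$, and $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$.
\end{definition}

\subsection{Main Results}
First, Theorem~\ref{thm:main} bounds both tails of $g(\cH)$ in terms of these variance factors, with no condition on the weights or the matroid. It has two ingredients. One is an entropy inequality for the law of $S$, which comes from a symmetry between inserting and removing a point. The other is an exponential moment bound for suprema of exposures.

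Second, Theorem~\ref{thm:risk} turns this into an excess risk bound of order $r^*+x/m$. In Section~\ref{sec:app} we evaluate $r^*$ for kernel regression, and we apply the entropy argument to minimum spanning trees.

\section{Concentration and Excess Risk Bounds for Generic Transductive Learning}

\subsection{Concentration Inequality for the Test-Train Process}

\begin{theorem}[Concentration for arbitrary weights and matroid constraints]\label{thm:main}
Let $S$ be drawn as in Section~\ref{sec:setup}. Let $\cH\ne\{0\}$ satisfy $\rho_i|h(i)|\le H_0$ for all $h\in\cH$ and $i\in[n]$. Fix $x>0$ and either choice of sign.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-x}$,
\[
\pm\big(g(\cH)-\E g(\cH)\big)\le\frac nu\left(4\sqrt{\frac{V(\cH)x}{m}}+\frac{5H_0x}{m}\right).
\]
\item[(b)] With probability at least $1-2e^{-x}$,
\[
\pm\big(g(\cH)-\E g(\cH)\big)\le\frac nu\cdot
\frac{26H_0x}{m\log\big(1+H_0\sqrt{x/(mV_\Xi(\cH))}\big)}.
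\]
\end{itemize}
\end{theorem}

Inequality (\ref{eq:new}) follows from (a) and (\ref{eq:Vsplit}). Part (b) is Gaussian for small $x$ and of Poisson type for large $x$.

\medskip\noindent\textbf{Key Ideas in the Proof of Theorem~\ref{thm:main}.}
Moving one clock changes $S$ by at most one exchange. However, many clocks may eject the same point. In the unconstrained case, every insertion ejects the last point drawn. A direct Efron--Stein bound charges that point far too much. For the uniform split, Yang~\cite{Yang} handles a similar multiplicity by averaging over relabelings, which is not possible here. We show that, after integrating out the clocks, ``insert $j$ and eject $i$'' has exactly the same weight as the reverse move. It follows that each point of $S$ is ejected at rate at most one.

A point $j\notin S$ is inserted at rate $\E[\Lambda_j\mid S]$, so we must also control a supremum of exposures. This supremum does not have bounded differences. We approximate it by a function that does, by allowing a few points to be placed in the closure at time zero. An independent fraction of the clocks pays for these points.

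\medskip\noindent\textbf{Roadmap of the Proof of Theorem~\ref{thm:main}.}
Lemma~\ref{lem:mlsi} is the entropy inequality. Lemma~\ref{lem:mgf} bounds the exponential moments of the random variance. Section~\ref{sec:proofmain} combines them to prove (a), and deduces (b) by truncation.

\subsection{Comparison with Inequalities for the Uniform Split}

Without constraints, the exposure term can be bounded by second moments. Normalize $\sum_iw_i=1$. Let $\bar m$ be the expected number of draws with replacement from $w$ that are needed to see $m$ distinct points.

\begin{corollary}\label{cor:free}
Assume the unconstrained case, the hypothesis of Theorem~\ref{thm:main}, and $\sup_\cH T_n\le r$. Then
\[
V(\cH)\le(1+\gamma)r+\fR_X(\cH^2),\qquad\gamma=\max_i\frac{\bar mw_i}{\pi_i},
\]
and $\gamma\le3$ whenever $m\max_iw_i\le1/2$. For the uniform split, with any $u,m$ and $k=\min\{u,m\}$, each of the two inequalities
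\begin{equation}\label{eq:uniform}
\pm\big(g(\cH)-\E g(\cH)\big)\le8\sqrt{\frac{(2.4\,r+\fR_k^+(\cH^2))x}{k}}+\frac{10H_0x}{k}
\end{equation}
holds with probability at least $1-e^{-x}$. Here $\fR_k^+(\cH^2)$ is $\fR_X(\cH^2)$ for a uniform sample of size $k$.
\end{corollary}

The right side of (\ref{eq:uniform}) is at most $\sqrt{154\,rx/k}+4\fR_k^+(\cH^2)+(10H_0+4)x/k$. The upper tail bound of~\cite[Theorem 4.1]{Yang26} is
\[
\sqrt{\frac{219\,rx}{k}}+\frac{\sqrt{219}}2\fR_k^+(\cH^2)+\Big(16H_0+\frac{\sqrt{219}}2\Big)\frac xk,
\]
which is larger term by term. Inequality (\ref{eq:uniform}) also implies~\cite[Theorem 4.1]{Yang}. Part (b) of Theorem~\ref{thm:main} is the counterpart of~\cite[Theorem 2.2]{Pol}, whose variance factor is likewise computed from a sample with replacement. We do not claim the absence of a logarithm in the uniform case as new, nor that our constants are optimal.

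One might expect $r+\fR_X(\cH^2)$ to be a valid variance factor for all weights. This is false even without constraints.

\begin{proposition}[The exposure term is needed]\label{prop:example}
For every integer $q\ge1$ there is a sequence of unconstrained schemes and of families $\mathcal J$ of $q$-subsets of $[n]$ for which
\[
Z=\max_{J\in\mathcal J}\sum_{j\in J}(\pi_j-X_j)
\]
has the following property: $Z-\E Z$ converges in law to the uniform distribution on $\{-q/2,q/2\}$.
\end{proposition}

By (\ref{eq:G}), $Z$ is a test-train process. If $V(\cH)$ were replaced by $r+\fR_X(\cH^2)$ in Theorem~\ref{thm:main}(a), with any absolute constants, the bound at $x=1$ would be $O(\sqrt q)$. This contradicts the proposition for large $q$.

\subsection{Excess Risk Bound by Transductive Local Complexity}

Let $\cF$ be a class of predictors and $\ell_f(i)=\ell(f(\mathbf x_i),y_i)$. Let $\hat f_m$ minimize $\cL_m(\ell_f)$ and $f_n^*$ minimize $\cL_n(\ell_f)$ over $\cF$; both are assumed to exist. The excess risk is $\mathcal E(f)=\cL_u(\ell_f)-\inf_{f'\in\cF}\cL_u(\ell_{f'})$. Define
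\[
\Delta=\{\ell_f-\ell_{f_n^*}:f\in\cF\},\qquad
\Delta_r=\{h\in\Delta:\cL_n(h)\le r\},
\]
\[
\cG_r=\{\chi h:\ h\in\Delta_r,\ \chi\in\{2-\pi,-\pi\}\}.
\]

\begin{assumption}\label{ass}
We have $m\le u$, and $\rho_i|h(i)|\le H_0$ for all $h\in\Delta$ and $i\in[n]$. There are a constant $B_0$ and a sub-root function $\psi$ with fixed point $r^*$ such that
\[
\fR(\cG_r)\le\psi(r)\quad\text{and}\quad V(\Delta_r)\le B_0r\qquad\text{for all }r\ge r^*.
\]
\end{assumption}

\begin{remark}
The condition on $V$ follows from hypotheses of the type used in~\cite{Yang}. Suppose that $T_n\le B\cL_n$ on $\Delta$, and that $\fR_X(\Delta_r^2)+\fR_\Lambda(\Delta_r^2)\le H_0\psi(r)$ for $r\ge r^*$. Then (\ref{eq:Vsplit}) allows $B_0=2B+H_0$.
\end{remark}

\begin{theorem}\label{thm:risk}
Under Assumption~\ref{ass}, for every $x>0$, with probability at least $1-e^{-x}$,
\[
\mathcal E(\hat f_m)\le64r^*+\frac{(6400B_0+80H_0)x}{m}.
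\]
\end{theorem}

\section{Proofs}

This section proves Theorems~\ref{thm:main} and~\ref{thm:risk}. The standard tools (T1)--(T5) and two elementary lemmas are in Appendix~\ref{app:tools}. The remaining proofs are in Appendix~\ref{app:proofs}.

\subsection{An Entropy Inequality for Weighted Sampling Without Replacement}

Let $\tau_j=\inf\{t:j\in\cl(A_t-j)\}$. This threshold does not depend on $\omega_j$. By our assumption on the matroid, it equals $\omega_{p(j)}$ for some point $p(j)\ne j$, which is almost surely unique. By (\ref{eq:clock}), almost surely,
\begin{equation}\label{eq:Lambda}
X_j=\one\{\omega_j<\tau_j\},\qquad\Lambda_j=w_j\min\{\omega_j,\tau_j\}.
\end{equation}
Given $\tau_j$, both variables have mean $1-e^{-w_j\tau_j}$. Hence $\E\Lambda_j=\pi_j$.

Call two distinct bases \emph{adjacent} if they have the form $I=R+i$ and $J=R+j$.

\begin{lemma}\label{lem:swap}
There is a set $R_j$, not depending on $\omega_j$, such that $S=R_j+j$ if $\omega_j<\tau_j$ and $S=R_j+p(j)$ if $\omega_j>\tau_j$. For adjacent bases $I=R+i$ and $J=R+j$, define a measure $\nu_{IJ}$ on $(0,\infty)$ by
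\begin{equation}\label{eq:nu}
\int\varphi\,d\nu_{IJ}=\E\big[\varphi(\tau_j)\,w_je^{-w_j\tau_j};\ R_j=R,\ p(j)=i\big].
\end{equation}
Then $\nu_{IJ}=\nu_{JI}$.
\end{lemma}

\begin{proof}
As $\omega_j$ increases, the order of the clocks changes by transpositions of $j$ with a neighbor $l$. By (\ref{eq:clock}), the membership of a point in $S$ depends only on the set of its predecessors. Such a transposition can therefore affect only $j$ and $l$. Since $|S|=m$, the membership of $l$ changes exactly when that of $j$ does, that is, when $l=p(j)$. This proves the first claim.

For the second, sample the clocks other than $i$ and $j$, and insert $i$ and $j$ consecutively into their order at time $t$. Let $H(t)$ be the probability that the order $(i,j)$ produces $I$ and the order $(j,i)$ produces $J$. By the first claim,
\[
H(t)=\Pr[R_j=R,\ p(j)=i\mid\omega_i=t]=\Pr[R_i=R,\ p(i)=j\mid\omega_j=t].
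\]
Thus both $\nu_{IJ}$ and $\nu_{JI}$ have density $w_iw_je^{-(w_i+w_j)t}H(t)$.
\end{proof}

Put $c(I,J)=\int t\,d\nu_{IJ}(t)$ for adjacent bases, and $c(I,J)=0$ otherwise. Sums over $I,J$ run over ordered pairs.

\begin{lemma}\label{lem:mlsi}
The function $c$ is symmetric, and every real function $F$ on the bases satisfies
\begin{equation}\label{eq:mlsi}
\Ent(e^{F(S)})\le\frac12\sum_{I,J}c(I,J)\big(e^{F(I)}-e^{F(J)}\big)\big(F(I)-F(J)\big).
\end{equation}
Moreover, for every basis $I$,
\begin{align}
\sum_{j\notin I}c(I,I-i+j)&\le\Pr[S=I]&&(i\in I),\label{eq:out}\\
\sum_{i\in I}c(I,I-i+j)&=\E[\Lambda_j;S=I]&&(j\notin I).\label{eq:in}
\end{align}
\end{lemma}

\begin{proof}
Symmetry follows from Lemma~\ref{lem:swap}. Let $\Psi(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$. Given all clocks but $\omega_j$, the set $S$ equals $R_j+p(j)$ with probability $e^{-w_j\tau_j}$, and equals $R_j+j$ otherwise. By (T1), Lemma~\ref{lem:two} and (\ref{eq:nu}),
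\begin{align*}
\Ent(e^{F(S)})&\le\sum_j\E\Big[w_j\tau_je^{-w_j\tau_j}\Psi\big(e^{F(R_j+j)},e^{F(R_j+p(j))}\big)\Big]\\
&=\sum_{I,J}c(I,J)\Psi\big(e^{F(J)},e^{F(I)}\big).
\end{align*}
Since $c$ is symmetric and $\Psi(\alpha,\beta)+\Psi(\beta,\alpha)=(\alpha-\beta)\log(\alpha/\beta)$, this is (\ref{eq:mlsi}).

By (\ref{eq:nu}), the left side of (\ref{eq:in}) equals
\[
\E[w_j\tau_je^{-w_j\tau_j};\ R_j+p(j)=I]=\E[w_j\tau_j;\ S=I],
\]
and $w_j\tau_j=\Lambda_j$ when $j\notin S$. For (\ref{eq:out}), use symmetry and then $se^{-s}\le1-e^{-s}$:
\begin{align*}
\sum_{j\notin I}c(I-i+j,I)&=\E[w_i\tau_ie^{-w_i\tau_i};\ R_i=I-i]\\
&\le\E[1-e^{-w_i\tau_i};\ R_i=I-i]=\Pr[S=I].\qedhere
\end{align*}
\end{proof}

\subsection{Exponential Moments of Nonnegative Suprema}

For $D\subseteq[n]$, let $\eta_j(\omega,D)=\inf\{t\ge0:j\in\cl(A_t\cup D)\}$, so that $\Lambda=w\,\eta(\omega,\emptyset)$. The vector $\eta(\omega,D)$ is nondecreasing and homogeneous of degree one in $\omega$. It is nonincreasing in $D$, and it does not depend on $\omega_l$ for $l\in D$. We also have the deterministic bound
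\begin{equation}\label{eq:few}
\#\{j\in S:\ j\in\cl(A_{\omega_j-}\cup D)\}\le|D|.
\end{equation}
Indeed, $\rk(A_t\cup D)-\rk(A_t)$ lies in $[0,|D|]$ and is nonincreasing in $t$ by submodularity. It drops by one at the arrival of each point counted in (\ref{eq:few}).

\begin{lemma}\label{lem:reg}
Let $F:[0,\infty)^n\to[0,\infty)$ be continuous and nondecreasing in each coordinate. Let $\alpha>0$ and $\sigma\ge\alpha/(1-e^{-\alpha})$. If $\omega'$ has independent exponential coordinates, with any rates, then
\[
\log\E\exp\Big(\min_{D\subseteq[n]}\big\{\alpha|D|+F(\eta(\omega',D))\big\}\Big)\le\E F\big(\sigma\eta(\omega',\emptyset)\big).
\]
\end{lemma}

\begin{proof}
Denote the minimum by $\Phi(\omega')$. It is nondecreasing in each coordinate, and the choice $D=[n]$ shows that it is bounded. Changing the coordinate $l$ increases $\Phi$ by at most $\alpha$, since $l$ can be added to an optimal $D$. Lemma~\ref{lem:dilate} gives $\log\E e^{\Phi(\omega')}\le\E\Phi(\sigma\omega')$. Now take $D=\emptyset$ and use homogeneity.
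\end{proof}

\begin{lemma}\label{lem:mgf}
Let $\mathcal C\subseteq[0,1]^n$ be nonempty and $M(y)=\sup_{z\in\mathcal C}\langle z,y\rangle$. Then
\begin{itemize}
\item[(i)] $\log\E e^{M(X)/2}\le\E M(X)$;
\item[(ii)] $\log\E e^{M(\Lambda)/8}\le\E M(\Lambda)/4$;
\item[(iii)] $\log\E e^{\theta M(X)}\le(e^{4\theta}-1)\,\E M(\Xi)$ for every $\theta>0$. In particular, $\E M(X)\le4\E M(\Xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\mathcal C$ is closed.

(i) If $z$ attains $M(\one_I)$ and $J=I-i+j$, then $(M(\one_I)-M(\one_J))_+^2\le z_i$. Also $(e^s-e^t)(s-t)\le e^s(s-t)^2$ for $s\ge t$. Hence (\ref{eq:mlsi}) and (\ref{eq:out}) give, for $\theta>0$,
\[
\Ent(e^{\theta M(X)})\le\theta^2\,\E\big[M(X)e^{\theta M(X)}\big].
\]
With $\phi(\theta)=\log\E e^{\theta M(X)}$, this reads $(\phi/\theta)'\le\phi'$. Integrating over $(0,1/2)$ yields $2\phi(1/2)-\E M(X)\le\phi(1/2)$.

(ii) Write $\omega=\min\{\omega',\omega''\}$, with independent exponential vectors of rates $3w/4$ and $w/4$. Condition on $\omega'$, and let $D$ be any set chosen as a function of $\omega'$. Put $B_t=\cl(A_t\cup D)\setminus\cl(A_t)$. The point $j$ lies in $B_t$ for a time $\eta_j(\omega,\emptyset)-\eta_j(\omega,D)$. Since $\eta(\omega,D)\le\eta(\omega',D)$,
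\[
M(\Lambda)\le M\big(w\,\eta(\omega',D)\big)+\int_0^\infty w(B_t)\,dt.
\]
Let $N_t$ count the points $j$ with $\omega''_j\le t$ and $j\in B_{\omega''_j-}$. Neither clock of a point in $B_{t-}$ has rung before time $t$. Therefore, given $\omega'$, the process $N$ has intensity $w(B_{t-})/4$. Every point counted by $N$ is also counted in (\ref{eq:few}), so $N_\infty\le|D|$. By (T5),
\[
\E\Big[\exp\Big(\frac18\int_0^\infty w(B_t)\,dt\Big)\Bigm|\omega'\Big]\le2^{|D|}.
\]
Choosing the best $D$, we obtain
\[
\E[e^{M(\Lambda)/8}\mid\omega']\le\exp\Big(\min_D\big\{|D|\log2+M(w\,\eta(\omega',D))/8\big\}\Big).
\]
Apply Lemma~\ref{lem:reg} with $\alpha=\log2$ and $\sigma=3/2>2\log2$. The vector $\sigma\omega'$ has the law of $2\omega$, so the resulting bound is $\E M(2\Lambda)/8$.

(iii) Now let $\omega'$ and $\omega''$ both have rates $w/2$. Write $X=X'+X''$, where $X''_j=X_j\one\{\omega_j''<\omega_j'\}$. Again let $D$ depend only on $\omega'$. By (\ref{eq:few}), all but at most $|D|$ of the points with $X_j''=1$ satisfy $\omega''_j\le\eta_j(\omega',D)$. Thus
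\[
M(X'')\le|D|+M(\xi),\qquad\xi_j=\one\{\omega_j''\le\eta_j(\omega',D)\}.
\]
Let $\bar M(y)$ be the expectation of $M$ at a vector of independent Poisson variables with means $y_j$. Given $\omega'$, the $\xi_j$ are independent, and they are stochastically dominated by Poisson variables with means $w_j\eta_j(\omega',D)/2$. By (T4),
\[
\E[e^{\theta M(X'')}\mid\omega']\le\exp\Big(\min_D\big\{\theta|D|+(e^\theta-1)\bar M(w\,\eta(\omega',D)/2)\big\}\Big).
\]
Apply Lemma~\ref{lem:reg} with $\alpha=\theta$ and the integer $\sigma=\lceil1+\theta\rceil$, which satisfies $\theta/(1-e^{-\theta})\le\sigma\le e^\theta+1$. The vector $w\,\eta(\omega',\emptyset)/2$ has the law of $\Lambda$. Subadditivity of $M$ gives $\bar M(\sigma y)\le\sigma\bar M(y)$. Hence
\[
\log\E e^{\theta M(X'')}\le(e^{2\theta}-1)\,\E M(\Xi).
\]
Since $X'$ and $X''$ have the same law, the Cauchy--Schwarz inequality gives $\E e^{\theta M(X)}\le\E e^{2\theta M(X'')}$. This proves the first assertion, and the second follows as $\theta\downarrow0$.
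\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We prove a slightly more general statement. Consider
\[
Z=\sup_{(a,a_0)\in\mathcal A}\big(\langle a,X\rangle+a_0\big),
\]
where $\mathcal A$ is a bounded subset of $[-b,b]^n\times\mathbb R$ in which not every $a$ is zero. Put
\[
M(y)=\sup_{\mathcal A}\langle a^2,y\rangle,\qquad W=M(X)+M(\Lambda),\qquad v=\E W,\qquad\tilde v=\E M(\Xi).
\]
We claim that, for either sign,
\begin{align}
\Pr\big[\pm(Z-\E Z)>4\sqrt{vx}+5bx\big]&\le e^{-x},\label{eq:bern}\\
\Pr\Big[\pm(Z-\E Z)>\frac{26bx}{\log(1+b\sqrt{x/\tilde v})}\Big]&\le2e^{-x}.\label{eq:benn}
\end{align}
By (\ref{eq:G}), Theorem~\ref{thm:main} is the case $a=-\frac n{um}\rho h$, $a_0=-\langle a,\pi\rangle$ and $b=\frac{n}{um}H_0$. To prove the claim, we may assume that $b=1$ and that $\mathcal A$ is closed.

\medskip\noindent\textbf{Step 1: The random variance.}
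Let $(a,a_0)$ attain the supremum at the basis $I$. For an adjacent basis $J=I-i+j$, the difference $\delta=Z(I)-Z(J)$ is at most $a_i-a_j\le2$. Suppose that $\delta>0$ and $|\lambda|<1$. Since $e^s-1\le s/(1-s/2)$ on $[0,2)$,
\[
\big(e^{\lambda Z(I)}-e^{\lambda Z(J)}\big)\lambda\delta
\le e^{\lambda Z(I)}|\lambda|\delta\big(e^{|\lambda|\delta}-1\big)
\le\frac{2\lambda^2}{1-|\lambda|}e^{\lambda Z(I)}(a_i^2+a_j^2).
\]
In (\ref{eq:mlsi}), count each unordered pair once, from the endpoint where $Z$ is larger. Sum the terms $a_i^2$ using (\ref{eq:out}) and the terms $a_j^2$ using (\ref{eq:in}). This gives
\begin{equation}\label{eq:entZ}
\Ent(e^{\lambda Z})\le\frac{2\lambda^2}{1-|\lambda|}\,\E[We^{\lambda Z}].
\end{equation}

\noindent\textbf{Step 2: The Bernstein bound.}
By H\"older's inequality and Lemma~\ref{lem:mgf}(i),(ii),
\[
\log\E e^{W/10}\le\tfrac15\log\E e^{M(X)/2}+\tfrac45\log\E e^{M(\Lambda)/8}\le v/5.
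\]
We decouple $W$ from $Z$ as in~\cite{Massart,BLM03}. By (T2),
\[
\E[We^{\lambda Z}]\le10\Ent(e^{\lambda Z})+2v\,\E e^{\lambda Z}.
\]
Substitute this into (\ref{eq:entZ}), and note that $1-|\lambda|-20\lambda^2=(1-5|\lambda|)(1+4|\lambda|)$. For $|\lambda|<1/5$ we get
\[
\Ent(e^{\lambda Z})\le\frac{4v\lambda^2}{1-5|\lambda|}\,\E e^{\lambda Z}.
\]
Now (T3), applied to $Z$ and to $-Z$, proves (\ref{eq:bern}).

\medskip\noindent\textbf{Step 3: The Bennett bound.}
We use the truncation argument of~\cite{Tal,Pol}. Jensen's inequality gives $\E M(\Lambda)\le\tilde v$, so $v\le5\tilde v$ by Lemma~\ref{lem:mgf}(iii). Put $\epsilon=\sqrt{\tilde v/x}$. Define $Z^\flat$ like $Z$, with each $a_i$, $i\in[n]$, replaced by $a_i\one\{|a_i|\le\epsilon\}$. Let
\[
M^\sharp(y)=\sup_{\mathcal A}\sum_{i=1}^n|a_i|\one\{|a_i|>\epsilon\}\,y_i.
\]
Then $|Z-Z^\flat|\le M^\sharp(X)$ and $\E M^\sharp(\Xi)\le\tilde v/\epsilon=\sqrt{\tilde vx}$. By (\ref{eq:bern}), outside an event of probability at most $e^{-x}$,
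\[
\pm(Z^\flat-\E Z^\flat)\le4\sqrt{5\tilde vx}+5\epsilon x\le14\sqrt{\tilde vx}.
\]
Lemma~\ref{lem:mgf}(iii) gives $\E M^\sharp(X)\le4\sqrt{\tilde vx}$. With $e^{4\theta}=1+1/\epsilon$, it also gives $\log\E e^{\theta M^\sharp(X)}\le x$. Hence, outside another event of probability at most $e^{-x}$,
\[
M^\sharp(X)\le\frac{2x}\theta=\frac{8x}{\log(1+1/\epsilon)}.
\]
Add the three bounds and use $\sqrt{\tilde vx}=\epsilon x\le x/\log(1+1/\epsilon)$. This proves (\ref{eq:benn}).\qed

\subsection{Proof of Theorem~\ref{thm:risk}}

We rescale and peel as in~\cite{BBM,Yang}. Let $r=32r^*+(3200B_0+40H_0)x/m$ and
\[
\cG=\Big\{\frac{r\,\chi h}{\max\{r,\cL_n(h)\}}:\ h\in\Delta,\ \chi\in\{2-\pi,-\pi\}\Big\}.
\]
Each member of $\cG$ has the form $\theta\chi h$ with $0<\theta\le4^{-l}$ and $h\in\Delta_{4^{l+1}r}$, for some integer $l\ge0$. The localized classes contain zero, and $|\chi|\le2$. Therefore
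\[
\fR(\cG)\le\sum_{l\ge0}4^{-l}\psi(4^{l+1}r)\le4\sqrt{rr^*},\qquad
V(\cG)\le4\sum_{l\ge0}16^{-l}4^{l+1}B_0r\le25B_0r.
\]
Since $n/u\le2$, Theorem~\ref{thm:main}(a) shows that, with probability at least $1-e^{-x}$,
\[
g(\cG)\le4\sqrt{rr^*}+40\sqrt{\frac{B_0rx}m}+\frac{20H_0x}m
\le\frac r2+16r^*+\frac{(1600B_0+20H_0)x}m=r.
\]
On this event, $G(\chi h)\le r+\cL_n(h)$ for all $h\in\Delta$ and both choices of $\chi$. The definitions give $\cL_u(h)-\cL_n(h)=G(\pi h)$ and $\cL_n(h)-\cL_m(h)=G((1-\pi)h)$. Thus, for all $h\in\Delta$,
\begin{align*}
\cL_u(h)-2\cL_m(h)&=G((2-\pi)h)-\cL_n(h)\le r,\\
-\cL_u(h)&=G(-\pi h)-\cL_n(h)\le r.
\end{align*}
The function $\hat h=\ell_{\hat f_m}-\ell_{f_n^*}$ satisfies $\cL_m(\hat h)\le0$. Hence $\mathcal E(\hat f_m)=\cL_u(\hat h)+\sup_{h\in\Delta}(-\cL_u(h))\le2r$.\qed

\section{Applications}\label{sec:app}

\subsection{Transductive Kernel Regression}

Let $K$ be a positive definite kernel with $K(\mathbf x_i,\mathbf x_i)\le1$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of the matrix $(K(\mathbf x_i,\mathbf x_j)/n)_{i,j}$. We take $\cF$ to be the unit ball of the span of the functions $K(\cdot,\mathbf x_i)$ in the reproducing kernel Hilbert space.

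\begin{theorem}\label{thm:kernel}
Let $\ell$ be the square loss and $|y_i|\le1$. Suppose that $m/(\bar\rho n)\le\pi_i\le1/2$ for all $i$. There is an absolute constant $C$ such that, for every $x>0$, with probability at least $1-e^{-x}$,
\[
\mathcal E(\hat f_m)\le C\bar\rho\left(\min_{0\le Q\le n}\Bigg\{\frac Qm+\sqrt{\frac1m\sum_{q>Q}\hat\lambda_q}\Bigg\}+\frac xm\right).
\]
\end{theorem}

This is the rate proved in~\cite{Yang26} for the uniform split, and in~\cite[Theorem 6.2]{Yang} with a logarithm in the confidence term. The weights and the constraint affect it only through $\bar\rho$. Those papers allow more general losses, whereas our evaluation of the fixed point uses the square loss.

\subsection{Convex Concentration for Minimum Spanning Trees}

The example in Proposition~\ref{prop:example} needs very unequal weights. For comparable weights, convex functions concentrate at the Euclidean scale under every matroid. Recall the convex distance
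\[
d_T(y,A)=\sup_{a\ge0,\ \|a\|_2\le1}\ \min_{z\in A}\sum_ia_i\one\{y_i\ne z_i\}.
\]

\begin{theorem}\label{thm:mst}
Let $\kappa=\max_iw_i/\min_iw_i$. For every matroid, every convex $L$-Lipschitz function $f:\mathbb R^n\to\mathbb R$ and every $t>0$,
\[
\Pr[f(X)\ge\E f(X)+t]\le\exp\Big(-\frac{t^2}{8(1+\kappa)L^2}\Big).
\]
Moreover, there is a constant $C_\kappa$, depending only on $\kappa$, such that every nonempty $A\subseteq\{0,1\}^n$ satisfies $\Pr[X\in A]\,\E\exp(d_T(X,A)^2/C_\kappa)\le1$.
\end{theorem}

For the cycle matroid of a connected graph, (\ref{eq:clock}) is Kruskal's algorithm. The case $\kappa=1$ therefore covers the edge set of the minimum spanning tree under i.i.d. continuous edge lengths.

\section{Conclusion}

The concentration inequality behind TLC does not need a uniform split. It holds for weighted sampling without replacement under any matroid constraint, once exposures are included in the variance factor. Two questions remain. Our bound is designed for the case where the drawn set is the smaller one, and for unequal weights it has no finite population correction when $u\ll m$. Also, we bound the complexities directly in the application, and we have not proved a general comparison with inductive Rademacher complexity for these schemes.

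\appendix
\section{Mathematical Tools}\label{app:tools}

Facts (T1)--(T4) can be found in~\cite[Chapters 2, 4, 6]{BLM}, and (T5) in~\cite{Bremaud}.

\begin{itemize}
\item[(T1)] If $G>0$ is a bounded function of independent variables, then $\Ent(G)\le\sum_j\E\Ent_j(G)$, where $\Ent_j$ integrates over the $j$th variable only.
\item[(T2)] $\E[G\xi]\le\Ent(G)+\E G\cdot\log\E e^\xi$ for bounded $G>0$ and any $\xi\ge0$.
\item[(T3)] (Herbst's argument.) Let $Z$ be bounded, and suppose that $\Ent(e^{\lambda Z})\le\frac{s\lambda^2}{1-c\lambda}\E e^{\lambda Z}$ whenever $\lambda>0$ and $c\lambda<1$. Then $\log\E e^{\lambda(Z-\E Z)}\le\frac{s\lambda^2}{1-c\lambda}$ in that range, and $\Pr[Z-\E Z>2\sqrt{sx}+cx]\le e^{-x}$.
\item[(T4)] (Self-bounding functions.) If $\xi_1,\dots,\xi_n\in\{0,1\}$ are independent and $M$ is as in Lemma~\ref{lem:mgf}, then $\log\E e^{\theta M(\xi)}\le(e^\theta-1)\E M(\xi)$.
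\item[(T5)] If a counting process $N$ has a continuous compensator $C$, then $2^{-N_t}e^{C_t/2}$ is a supermartingale. Square-integrable compensated counting processes with continuous compensators and no common jumps are orthogonal, and each satisfies $\E(N_t-C_t)^2=\E C_t$.
\end{itemize}

The first bound in the next lemma is a special case of Wu's entropy inequality for Poisson processes~\cite{Wu}.

\begin{lemma}\label{lem:two}
Let $G$ equal $\beta>0$ with probability $q\in(0,1)$, and $\alpha>0$ otherwise. Then
\[
\Ent(G)\le q\log(1/q)\,\Psi(\alpha,\beta),\qquad
\Ent(G)\le q(1-q)(\alpha-\beta)\log(\alpha/\beta).
\]
\end{lemma}

\begin{proof}
Write $E(q)=\Ent(G)$. By differentiation, and then by convexity of $\Psi(\alpha,\cdot)$ and $\Psi(\alpha,\alpha)=0$,
\[
-\frac d{dq}\frac{E(q)}q=\frac{\Psi(\alpha,q\beta+(1-q)\alpha)}{q^2}\le\frac{\Psi(\alpha,\beta)}q.
\]
Integrate from $q$ to $1$ and use $E(1)=0$. The second bound is $\Ent(G)\le\mathrm{Cov}(G,\log G)$, which follows from Jensen's inequality.
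\end{proof}

The next lemma is in the spirit of the bicriterion concentration inequality of Alon et al.~\cite{Alon}. There, a monotone Lipschitz function is compared with its mean under a rescaled product measure.

\begin{lemma}\label{lem:dilate}
Let $\Phi:(0,\infty)^n\to\mathbb R$ be bounded and measurable. Suppose that, in each coordinate, it is nondecreasing and has oscillation at most $\alpha$. If $\omega$ has independent exponential coordinates and $\sigma\ge\alpha/(1-e^{-\alpha})$, then $\log\E e^{\Phi(\omega)}\le\E\Phi(\sigma\omega)$.
\end{lemma}

\begin{proof}
First let $n=1$ and $\Phi=\alpha\one_{(s,\infty)}$. With $q=\Pr[\omega>s]$, the claim is that $y(q)=\log(1+(e^\alpha-1)q)$ is at most $\alpha q^{1/\sigma}$. This holds because $y(1)=\alpha$ and, for $0<q\le1$,
\[
\frac{d\log y}{d\log q}=\frac{1-e^{-y}}y\ge\frac{1-e^{-\alpha}}\alpha\ge\frac1\sigma.
\]
A general $\Phi$ of one variable is almost everywhere a constant plus a mixture of these step functions, with $s\in[0,\infty]$. The left side of the claim is convex in $\Phi$ and the right side is linear, so the case $n=1$ follows.

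For general $n$, apply this to the last coordinate with the others fixed. The function $\E_{\omega_n}\Phi(\omega_1,\dots,\omega_{n-1},\sigma\omega_n)$ satisfies the same hypotheses, so induction completes the proof.
\end{proof}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Corollary~\ref{corollary:free-label}}\label{app:cor}
\makeatletter\@namedef{r@corollary:free-label}{{4.2}{}}\makeatother

Let $\zeta$ be the $m$th smallest clock. Realize the clocks as the first occurrences of the points in a rate one Poisson stream of draws from $w$. Wald's identity gives $\E\zeta=\bar m$. Since $\Lambda_i\le w_i\zeta$, we have $V_\Lambda(\cH)\le\gamma r$. Together with (\ref{eq:Vsplit}) for $Y=X$, this proves the first claim.

Suppose that $m\max_iw_i\le1/2$. The unseen weight is always at least $1/2$, so $\bar m\le2m$. Also $\pi_i\ge1-(1-w_i)^m\ge\frac34mw_i$. Hence $\gamma\le8/3$.

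For the uniform split with $m\le u$,
\[
\gamma=\frac nm\sum_{l=0}^{m-1}\frac1{n-l}\le\frac nm\log\frac nu\le2\log2<1.4.
\]
Since $n/u\le2$, Theorem~\ref{thm:main}(a) gives (\ref{eq:uniform}). If $u<m$, let the scheme draw the test set, and apply the same argument to $-\cH$.\qed

\subsection{Proof of Proposition~\ref{prop:example}}

Take $N$ heavy points of weight $1$ and $N$ light points of weight $1/N$. Let $m=N+\lfloor\log N\rfloor$, and let $\mathcal J$ consist of all $q$-sets of heavy points. The heavy points have equal inclusion probabilities. Thus $Z$ differs by a constant from $\min\{Y,q\}$, where $Y$ is the number of heavy points outside $S$.

Fix $l\ge1$. Let $\zeta_l$ be the $l$th largest heavy clock, and let $B_l$ be the number of light clocks below it. Then $Y\ge l$ exactly when $N-l+1+B_l>m$. As $N\to\infty$, the variable $\zeta_l-\log N$ is bounded in probability. Given $\zeta_l$, the count $B_l$ is binomial with parameters $N$ and $1-e^{-\zeta_l/N}$. Hence $(B_l-\log N)/\sqrt{\log N}$ converges in law to a standard normal variable, and $\Pr[Y\ge l]\to1/2$.

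Taking $l=1$ and $l=q$ shows that $\min\{Y,q\}$ converges in law to the uniform distribution on $\{0,q\}$. It is bounded, so its mean tends to $q/2$.\qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

We first show that, for $Y\in\{X,\Lambda\}$ and vectors $z_i$ in a Euclidean space,
\begin{equation}\label{eq:var}
\E\Big\|\sum_i(Y_i-\pi_i)z_i\Big\|^2\le16\sum_i\pi_i\|z_i\|^2.
\end{equation}
It suffices to treat scalars $|z_i|\le1$. Apply (\ref{eq:entZ}) to $Z=\langle z,X\rangle$ and let $\lambda\to0$. This gives $\mathrm{Var}\langle z,X\rangle\le8\sum_i\pi_iz_i^2$. The counting process $\one\{i\in S,\ \omega_i\le t\}$ has intensity $w_i\one\{i\notin\cl(A_{t-})\}$, so its compensator ends at $\Lambda_i$. By (T5), $\E\langle z,X-\Lambda\rangle^2=\sum_i\pi_iz_i^2$. Since $\sqrt8+1<4$, (\ref{eq:var}) follows.

We may assume that $\hat\lambda_1>0$, since otherwise $\cF=\{0\}$. The hypothesis $\pi_i\le1/2$ implies $m\le u$. For $h=\ell_f-\ell_{f_n^*}\in\Delta_r$, write $d=f-f_n^*$ and $e=f_n^*-y$. Then
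\[
h=2ed+d^2,\qquad|e|\le2,\qquad|h|\le4,\qquad|h|\le4|d|.
\]
Convexity of $\cF$ gives $\cL_n(ed)\ge0$. Since $(1-\pi_i)/u\ge1/(2n)$, we obtain $n^{-1}\sum_id(i)^2\le2\cL_n(h)\le2r$.

We now use the effective dimension argument familiar from kernel ridge regression~\cite{CD}. Put $K_i=K(\cdot,\mathbf x_i)$, $\Sigma=n^{-1}\sum_iK_i\otimes K_i$, $z_i=(\Sigma+r)^{-1/2}K_i$ and $\beta=(\Sigma+r)^{1/2}d$. Then $d(i)=\langle\beta,z_i\rangle$, and
\[
\|\beta\|^2\le6r,\qquad\|z_i\|^2\le\frac1r,\qquad
\frac1n\sum_i\|z_i\|^2=\mathcal N(r):=\sum_q\frac{\hat\lambda_q}{\hat\lambda_q+r}.
\]
Let $\phi(r)=\sqrt{\bar\rho\,r\mathcal N(r)/m}$, which is sub-root. Fix numbers $|s_i|\le1$. Apply (\ref{eq:var}) to the vectors $\rho_is_iz_i$ and to the tensors $\rho_is_i\,z_i\otimes z_i$, and use $\pi_i\rho_i^2\le\bar\rho m/n$. With suprema over $h\in\Delta_r$, the Cauchy--Schwarz inequality gives
\begin{align*}
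\E\sup\Big|\frac1m\sum_i(Y_i-\pi_i)\rho_is_id(i)\Big|&\le10\phi(r),\\
\E\sup\Big|\frac1m\sum_i(Y_i-\pi_i)\rho_is_id(i)^2\Big|&\le24\phi(r).
\end{align*}
The two multipliers $\chi$ are bounded by $2$ and $1$. So (\ref{eq:G}) yields
\[
\fR(\cG_r)\le2\cdot3\cdot(4\cdot10+24)\phi(r)\le\psi(r):=400\phi(r).
\]
For $r\ge r^*$ we have $24\phi(r)\le r$. Using $\rho_ih(i)^2\le16\bar\rho\,d(i)^2$, we get
\[
V(\Delta_r)\le32\bar\rho\,(2r+24\phi(r))\le96\bar\rho\,r.
\]
Thus Assumption~\ref{ass} holds with $B_0=96\bar\rho$ and $H_0=4\bar\rho$. Finally, $r\mathcal N(r)\le Qr+\sum_{q>Q}\hat\lambda_q$ for every $Q$. Solving $r^*=\psi(r^*)$ gives
\[
r^*\le400^2\,\frac{\bar\rho Q}m+400\sqrt{\frac{\bar\rho}m\sum_{q>Q}\hat\lambda_q}.
\]
Since $\bar\rho\ge1$, Theorem~\ref{thm:risk} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:mst}}

Let $\vartheta_l(t)=(1-e^{-w_lt})/w_l$. For adjacent bases $I=R+i$ and $J=R+j$, put $\tilde c(I,J)=\int(\vartheta_i+\vartheta_j)\,d\nu_{IJ}$. Repeat the proof of Lemma~\ref{lem:mlsi} with the second bound of Lemma~\ref{lem:two}. Since $\nu_{IJ}=\nu_{JI}$, this proves (\ref{eq:mlsi}) with $\tilde c$ in place of $c$.

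Fix a basis $I$ and a point $l$, and let $q_l=e^{-w_l\tau_l}$. Sum $\int\vartheta_l\,d\nu_{IJ}$ over the adjacent bases $J$ that differ from $I$ at $l$. By (\ref{eq:nu}) and symmetry, the sum is
\[
\E\big[q_l(1-q_l);\ I\in\{R_l+l,\ R_l+p(l)\}\big]\le\Pr[S=I].
\]
We also have $\vartheta_i\le\kappa\vartheta_j$ for all $i,j$. Indeed, $\vartheta_i\le\vartheta_j$ if $w_i\ge w_j$, and $w_i\vartheta_i\le w_j\vartheta_j$ otherwise. Hence the reversible exchange walk with rates $\tilde c(I,J)/\Pr[S=I]$ changes each coordinate at rate at most $1+\kappa$.

If $a$ is a subgradient of $f$ at $\one_I$, then $(f(\one_I)-f(\one_J))_+^2\le2a_i^2+2a_j^2$ and $\|a\|_2\le L$. Therefore, for $\lambda>0$,
\[
\Ent(e^{\lambda f(X)})\le2(1+\kappa)L^2\lambda^2\,\E e^{\lambda f(X)},
\]
and (T3) with $c=0$ proves the first claim.

For the second we use~\cite[Definition 4.3 and Proposition 4.10]{AP}. That result concerns a reversible walk on the cube that moves by flips and swaps, and whose Dirichlet form $\mathcal D$ satisfies $\Ent(G)\le\mathcal D(G,\log G)$ for all $G>0$. If the walk changes each coordinate at rate at most $R$, then its stationary law satisfies the convex distance inequality with a constant depending only on $R$. We have verified these hypotheses with $R=1+\kappa$.\qed

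\end{document}
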